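# How Large Can Selection Bias Be? An Exact Bound for Arbitrary Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bareinboim, Tian, and Pearl (2014) showed that $P(y|x)$ is recoverable from selected data exactly when $X$ d-separates $Y$ from the selection node. We determine how large the error can be when separation fails. Given bounds on the conditional odds ratio of each pair of variables and on the effect of each variable on selection, the worst case is exactly a magnetization of the ferromagnetic Ising model with those strengths. This holds for every graph, all finite alphabets, and interactions of any order and sign. The proof uses optimal transport to decompose an arbitrary pair of distributions into stochastically ordered binary pairs. Consequences include sharp bounds for adjustment with external data, a sharp quantitative global Markov property, and the optimal odds-ratio forms of Dobrushin's uniqueness criterion and McDiarmid's inequality.

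## Section 1 (background)

The setting is that of (Bareinboim, Tian, and Pearl 2014), hereafter BTP. A causal diagram $G_s$ contains a sink $S$, and a unit enters the sample when $S=1$. Fix a value $x$ of a set $X$. Let $V$ be a finite set of other variables, measured or latent, that contains $Y$ but not $S$. All variables take finitely many values, and $P(\cdot|x)$ and $P(\cdot|x,S=1)$ are strictly positive distributions over $V$.

We describe a model only through the strengths of its direct dependencies. The *conditional odds ratios* of two variables $u,v$ under a positive distribution $\mu$ are the numbers

$$\frac{\mu(a_u,a_v,r)\,\mu(b_u,b_v,r)}{\mu(a_u,b_v,r)\,\mu(b_u,a_v,r)},$$

where $r$ ranges over the values of all the other variables.

**Definition 1** (strengths)**.** *Let $\Gamma_{uv}=\Gamma_{vu}\ge1$ and $\Lambda_u\ge1$. A model respects $(\Gamma,\Lambda)$ if*

1. *under one of the two distributions $P(\cdot|x)$ and $P(\cdot|x,S=1)$, the conditional odds ratios of every pair $u,v\in V$ are at most $\Gamma_{uv}$; and*
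2. *$P(S=1|V=a,x)$ changes by a factor of at most $\Lambda_u$ when only $a_u$ is changed.*

*The strength graph $H$ on $V\cup\{S\}$ has an edge $uv$ when $\Gamma_{uv}>1$ and an edge $uS$ when $\Lambda_u>1$.*

No functional form is assumed. The association between two variables may change in size and sign with the values of the others, as it may at a collider.

**Definition 2** (bias factor)**.** *Put $J_{uv}=\frac14\log\Gamma_{uv}$ and $h_u=\frac14\log\Lambda_u$. The Ising distribution on $\sigma\in\{-1,1\}^V$ is*

$$I_h(\sigma)\propto\exp\Big(\sum_{\{u,v\}}J_{uv}\sigma_u\sigma_v+\sum_u h_u\sigma_u\Big).$$

*Write $m_u=m_u(h)$ for the mean of $\sigma_u$ under $I_h$. The bias factor of $u$ is*

$$B_u=\left(\frac{1+m_u}{1-m_u}\right)^2.$$

To prove non-recoverability, BTP isolate one open path and place symmetric binary kernels along it. We show that this kind of construction, applied to all edges at once, is the worst model with the given strengths.

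Graphical work on selection has mostly asked whether bias can be removed exactly (BTP; Correa, Tian, and Bareinboim 2019). Its size has been studied for particular small diagrams (Greenland 2003; Ding and Miratrix 2015; Nguyen, Dafoe, and Ogburn 2019). It has also been bounded by treating the unmeasured variables as one block (Yanagawa 1984; Smith and VanderWeele 2019). For a single intermediate variable, our bound is Yanagawa's formula, a form of Birkhoff's (1957) contraction theorem. The bounds of Dobrushin (1970) and van den Berg and Maes (1994) allow arbitrary interactions, but are not exact on general graphs.

The closest result is that of Ding, Song, and Sun (2023): among ferromagnetic Ising models with given couplings, boundary influence is greatest at zero external field. Ho (2026) and Abdelghani et al. (2026) treat other single-spin measures, still with ferromagnetic pair interactions. Theorem 1 contains the Ding–Song–Sun inequality and compares the Ising model with *every* distribution of the given strengths. The main difficulty is that such a distribution has no edge terms that could be removed one at a time, and no consistent direction of influence.

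Several ideas in the proof are borrowed. Writing one Ising field as a mixture of two others comes from Ding, Song, and Sun. Lemma 4 is a discrete relative of localization (Lovász and Simonovits 1993), guided by a transport potential as in (Klartag 2017). Splitting at a tight inequality follows (Halmos and Vaughan 1950).

We use three classical facts. In a finite partially ordered set, $E$ is an *upper set* if $b\in E$ and $a\succeq b$ imply $a\in E$.

**Fact 1** (Strassen 1965)**.** If $\alpha(E)\ge\beta(E)$ for every upper set $E$, then the distributions $\alpha,\beta$ have a coupling supported on $\{(a,b):a\succeq b\}$.

**Fact 2** (Kantorovich–Rubinstein duality; Villani 2009, Ch. 5)**.** For distributions $\alpha,\beta$ on a finite set with metric $d$, there are a coupling $\pi$ and a 1-Lipschitz function $f$ such that $f(a)-f(b)=d(a,b)$ whenever $\pi(a,b)>0$.

**Fact 3** (Griffiths' inequality; Kelly and Sherman 1968)**.** For $J,h\ge0$, each $m_u$ is nondecreasing in every $J_{vw}$ and every $h_v$.

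## Section 2 (proofs)

**Theorem 1.** *Suppose that a model respects $(\Gamma,\Lambda)$.*

*(a) There is a coupling of $a\sim P(\cdot|x,S=1)$ and $b\sim P(\cdot|x)$ such that $\Pr(a_u\ne b_u)\le m_u$ for every $u\in V$.*

*(b) With $q=P(y|x,S=1)$ and $B=B_Y$,*

$$\frac{q}{q+B(1-q)}\;\le\;P(y|x)\;\le\;\frac{Bq}{1-q+Bq}.\tag{1}$$

*(c) For every $(\Gamma,\Lambda)$, one binary model respecting these strengths forces equality in (a) for all $u$. For every $q\in(0,1)$, each endpoint of (1) is attained by a binary model respecting them.*

The proof rests on five lemmas. For configurations $a,b$, let $D=\{u:a_u\ne b_u\}$. For $U\subseteq D$, let $a^U$ be $a$ with its coordinates in $U$ replaced by those of $b$. Exchanging the coordinates in $U$ thus turns $(a,b)$ into $(a^U,a^{D\setminus U})$.

A pair of distributions $(\alpha,\beta)$ satisfies the *exchange inequality* at $(a,b)$ if, for all $U\subseteq D$,

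$$\alpha(a)\beta(b)\le\exp\Big(4\sum_{u\in U}h_u+4\!\!\sum_{u\in U,\,v\in D\setminus U}\!\!J_{uv}\Big)\,\alpha(a^U)\,\beta(a^{D\setminus U}).\tag{2}$$

**Lemma 1.** *Let $\alpha,\beta$ be positive. Suppose that one of them has conditional odds ratios bounded by $\Gamma$, and that changing coordinate $u$ changes $\alpha/\beta$ by a factor of at most $\Lambda_u$. Then (2) holds at every $(a,b)$.*

*Proof.* Suppose that $\beta$ has the bounded odds ratios. Order the elements of $U$ and of $D\setminus U$. Let $a^{ij}$ be $a$ with the first $i$ coordinates of $U$ and the first $j$ of $D\setminus U$ taken from $b$. Then

$$\frac{\beta(a)\beta(b)}{\beta(a^U)\beta(a^{D\setminus U})}=\prod_{i,j\ge1}\frac{\beta(a^{i-1,j-1})\beta(a^{ij})}{\beta(a^{i,j-1})\beta(a^{i-1,j})}\le\prod_{u\in U,\,v\in D\setminus U}\Gamma_{uv}.$$

The value of $\alpha/\beta$ at $a$ is at most $\prod_{u\in U}\Lambda_u$ times its value at $a^U$. Together these give (2). If instead $\alpha$ has the bounded odds ratios, telescope $\alpha$ and compare $\beta/\alpha$ at $b$ and at $a^{D\setminus U}$. QED. □

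From now on $\alpha$ and $\beta$ may have zeros. The *support* of a pair is the union of the two supports. A *mixture* of pairs is a finite convex combination that uses the same weights in both components.

We consider partial orders on configurations such that

$$a\succeq b\quad\Longrightarrow\quad a\succeq a^U\succeq b\ \text{ for all }U\subseteq D.\tag{3}$$

The coordinatewise order on $\{0,1\}^V$ is an example.

**Definition 3** (admissible pair)**.** *Given such an order and $J,h\ge0$, a pair $(\alpha,\beta)$ is admissible if*

*(i) $\alpha(E)\ge\beta(E)$ for every upper set $E$; and*

*(ii) inequality (2) holds whenever $a\succeq b$.*

*A set $E$ divides $K$ if both $K\cap E$ and $K\setminus E$ are nonempty. An admissible pair is strict if $\alpha(E)>\beta(E)$ for every upper set $E$ that divides its support.*

**Lemma 2.** *Let an admissible pair be supported within $K$, and let $\alpha(E)=\beta(E)$ for an upper set $E$ dividing $K$. Then the pair is a mixture of admissible pairs supported on proper subsets of $K$.*

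*Proof.* If the common mass is 0 or 1, the pair already has smaller support. Otherwise it is a mixture of the pair conditioned on $E$ and the pair conditioned on the complement of $E$.

For an upper set $F$, both $F\cap E$ and $F\cup E$ are upper sets. Hence $\alpha(F\cap E)\ge\beta(F\cap E)$, and

$$\alpha(F\setminus E)=\alpha(F\cup E)-\alpha(E)\ge\beta(F\cup E)-\beta(E)=\beta(F\setminus E).$$

This proves (i) for both parts. If $a\succeq b$ lie on the same side of $E$, then by (3) every $a^U$ lies on that side too. This proves (ii). QED. □

**Lemma 3.** *Let $(\alpha,\beta)$ be admissible on $\{0,1\}^V$ with the coordinatewise order. Then, for every $u$,*

$$\delta_u:=\alpha(a_u=1)-\beta(a_u=1)\le m_u(h).$$

*Proof.* Let $K$ be the support. We use lexicographic induction on $(|V|,\,|K|,\,|\{v:h_v>0\}|)$, for all $J,h\ge0$ simultaneously.

**Case 1.** Suppose that $h=0$. Taking $U=D$ in (2) gives $\alpha(a)\beta(b)\le\alpha(b)\beta(a)$ whenever $a\ge b$. Take logarithms and average over the coupling of Fact 1. We obtain $\mathrm{KL}(\alpha\|\beta)+\mathrm{KL}(\beta\|\alpha)\le0$. So $\alpha=\beta$, and $\delta_u=0=m_u$.

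**Case 2.** Suppose that the pair is not strict. Apply Lemma 2, the induction hypothesis, and the linearity of $\delta_u$.

**Case 3.** Suppose that the pair is strict and $h_v>0$ for some $v$. If $a_v$ is constant on $K$, then (2) remains true with $h_v=0$, and we finish by induction and Fact 3.

Otherwise strictness gives $\delta_v>0$. Put

$$p=\alpha(a_v=1),\qquad p'=\beta(a_v=0),\qquad\kappa=\frac12\Big(\frac1p+\frac1{p'}\Big).$$

Since $p+p'=1+\delta_v$, we have $p,p'\ge\delta_v>0$ and $\kappa\ge2/(1+\delta_v)\ge1$.

*A segment of admissible pairs.* For $t\le1$, define

$$\alpha_t=(1-t)\alpha+t\,\alpha(\cdot|a_v=1),\qquad\beta_t=(1-t)\beta+t\,\beta(\cdot|a_v=0).$$

Let $\delta_u(t)$ be the corresponding differences, which are affine in $t$. For $t<1$, put $z=t/(1-t)$. Then

$$\alpha_t(a)=(1-t)\alpha(a)\Big(1+\frac{z\,a_v}{p}\Big),\qquad\beta_t(a)=(1-t)\beta(a)\Big(1+\frac{z(1-a_v)}{p'}\Big).$$

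Consider the values $t\le1$ for which (i) holds and

$$(1-t)(1-e^{-2h_v})+\kappa t\ge0.\tag{4}$$

These conditions are affine in $t$, and (4) bounds $t$ from below. They therefore define an interval $[t_-,t_+]$. Strictness and $h_v>0$ give $t_-<0<t_+$.

For $t<1$ in this interval, (i) gives $0\le\delta_v(t)=(1-t)(z+\delta_v)$. Hence $z\ge-\min(p,p')$, so $\alpha_t$ and $\beta_t$ are probability distributions. Let $h(t)$ agree with $h$ except at $v$, where

$$e^{2h_v(t)}=e^{2h_v}(1+\kappa z).$$

By (4), $1+\kappa z>0$ and $h_v(t)\ge0$.

The pair $(\alpha_t,\beta_t)$ is admissible for $h(t)$. To see this, let $a\ge b$. If $v\notin U$, the two sides of (2) acquire the same factor. If $v\in U$, the left side acquires the additional factor $(1+z/p)(1+z/p')$, which is at most $(1+\kappa z)^2$.

*The endpoints.* Let $m_u^+$ be the mean of $\sigma_u$ under $I_h(\cdot|\sigma_v=1)$, and read $m_u(h(1))$ as $m_u^+$. We claim that

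$$\delta_u(t)\le m_u(h(t))\qquad\text{for all }u\text{ and }t\in\{t_-,t_+\}.\tag{5}$$

At an endpoint, at least one of the following occurs.

- An upper set dividing $K$ has equal mass under $\alpha_t$ and $\beta_t$, and $t<1$. Then Lemma 2 and the induction hypothesis apply.
- We have $h_v(t)=0$. There are fewer positive fields, so the induction hypothesis applies.
- We have $t=1$. Drop coordinate $v$. The resulting pair satisfies (i). Using (2) with $v\in D\setminus U$ shows that it satisfies (ii) with fields $h_u+J_{uv}$. These are the fields of $I_h(\cdot|\sigma_v=1)$, so induction gives (5) for $u\ne v$. For $u=v$, both sides equal 1.

*Interpolation.* Put $\lambda=\kappa(1+m_v)/2$. Since $I_{h(t)}\propto I_h\cdot(1+\kappa z\,\mathbf 1[\sigma_v=1])$, we have

$$m_u(h(t))=m_u+\theta(t)(m_u^+-m_u),\qquad\theta(t)=\frac{\lambda z}{1+\lambda z}=\frac{\lambda t}{1+(\lambda-1)t}.\tag{6}$$

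The denominators are positive because $0<\lambda\le\kappa$. The last expression is also valid at $t=1$.

We next show that $\lambda\ge1$. At $t=t_-$, where $-1<z<0$, inequality (5) for $u=v$ reads

$$\frac{1-\delta_v}{1+z}\ge\frac{1-m_v}{1+\lambda z}.$$

Using $\lambda\ge(1+m_v)/(1+\delta_v)$ and $z<0$, we obtain

$$0\le(1-\delta_v)(1+\lambda z)-(1-m_v)(1+z)\le(m_v-\delta_v)\Big(1+\frac{2z}{1+\delta_v}\Big).$$

The last factor is at least $1+\kappa z>0$. Hence $m_v\ge\delta_v$, and so $\lambda\ge1$.

It follows that

$$\lambda t-\theta(t)=\frac{\lambda(\lambda-1)t^2}{1+(\lambda-1)t}\ge0.$$

Also $m_u^+\ge m_u$ by Fact 3. Therefore (5) and (6) give

$$\delta_u(t)\le m_u+\lambda t\,(m_u^+-m_u)$$

at both endpoints. Both sides are affine in $t$, so the inequality holds at $t=0$. QED. □

The next lemma removes the assumption that the pair is ordered.

**Lemma 4** (localization)**.** *Let $(\alpha,\beta)$ satisfy (2) at every $(a,b)$, over arbitrary finite alphabets. Then it is a mixture of pairs with the following property. Each coordinate takes at most two values on the support, and these can be given distinct labels in $\{0,1\}$ so that the pair is admissible on $\{0,1\}^V$ with the same $J,h$.*

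*Proof.* Choose positive weights $w_u$ that are linearly independent over $\mathbb Q$. Apply Fact 2 to the metric $d(a,b)=\sum_uw_u\mathbf 1[a_u\ne b_u]$, and define

$$a\succeq b\iff f(a)-f(b)=d(a,b).$$

This is a partial order, by the triangle inequality and the Lipschitz property. It satisfies (3), because $d(a,b)=d(a,a^U)+d(a^U,b)$. The coupling $\pi$ shows that (i) holds, so $(\alpha,\beta)$ is admissible for this order.

Extend $(w_u)$ to a basis of the rational vector space spanned by the weights and the values of $f$. Let $r_u(a)$ be the coefficient of $w_u$ in $f(a)$. Then

$$a\succeq b\quad\Longrightarrow\quad r_u(a)-r_u(b)=\mathbf 1[a_u\ne b_u].\tag{7}$$

Call $\ell_u(a)=(a_u,r_u(a))$ the *type* of $a$ at $u$. By (3) and (7), whenever $a\succeq b$,

$$\big(\ell_u(a^U),\,\ell_u(a^{D\setminus U})\big)=\begin{cases}(\ell_u(b),\ell_u(a))&\text{if }u\in U,\\(\ell_u(a),\ell_u(b))&\text{if }u\notin U.\end{cases}\tag{8}$$

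Keeping the order and the types fixed, we prove the conclusion for every admissible pair, by induction on the size of its support $K$. By Lemma 2, we may assume that the pair is strict.

**Case 1.** Suppose that some $\ell_u$ takes at least three values on $K$. Then there is a function $g$ of $\ell_u$, not identically zero on $K$, that has mean zero under both $\alpha$ and $\beta$. It takes both signs on $K$. Consider the pairs

$$\big(\alpha\cdot(1+\epsilon g),\ \beta\cdot(1+\epsilon g)\big).$$

The values of $\epsilon$ for which $1+\epsilon g\ge0$ on $K$ and (i) holds form a compact interval. By strictness, 0 is an interior point. By (8), the two sides of (2) acquire the same factor, so all these pairs are admissible.

At each endpoint, either $1+\epsilon g$ vanishes somewhere on $K$, or an upper set dividing $K$ has equal masses. In the first event the support is smaller, and in the second Lemma 2 applies. So the conclusion holds for both endpoint pairs by induction, and $(\alpha,\beta)$ is a mixture of them.

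**Case 2.** Suppose that every $\ell_u$ takes at most two values on $K$. The comparability graph of $K$ is connected. Otherwise $K$ would split into two parts, each the intersection of $K$ with an upper set. Condition (i) would then hold with equality for both, contradicting strictness.

If $\ell_u$ takes two values, connectedness gives comparable points of $K$ with different types at $u$. By (7), the two types have different values of $a_u$, and their values of $r_u$ differ by 1. Let $\xi_u=1$ on the type with larger $r_u$, and $\xi_u=0$ on the other. If $\ell_u$ is constant, let $\xi_u=0$. This gives the required labels.

By (7), $a\succeq b$ implies $\xi(a)\ge\xi(b)$ for $a,b\in K$. So $f-\sum_uw_u\xi_u$ agrees at comparable points, and is constant on $K$ by connectedness. Hence, conversely, $\xi(a)\ge\xi(b)$ implies $a\succeq b$. The two orders therefore coincide on $K$, and (i) transfers to the cube.

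If the left side of (2) is positive, all four configurations in it lie in $K$. The labelling commutes with exchanges, so (ii) transfers as well. QED. □

**Lemma 5.** *Under the hypotheses of Lemma 1, $\alpha$ and $\beta$ have a coupling with $\Pr(a_u\ne b_u)\le m_u$ for all $u$. Moreover, for any two values $i,j$ of $u$,*

$$R:=\frac{\alpha(a_u=i)\,\beta(a_u=j)}{\alpha(a_u=j)\,\beta(a_u=i)}\le B_u.\tag{9}$$

*Proof.* Decompose the pair by Lemmas 1 and 4, and couple each part by Fact 1. Within a part, the probability of disagreement at $u$ is $\delta_u$, which is at most $m_u$ by Lemma 3. Mixing these couplings proves the first claim. This argument used only (2).

Now multiply $\alpha$ and $\beta$ by the same nonnegative function of $a_u$, and normalize each. This preserves (2). Choose the function to vanish outside $\{i,j\}$ and to make the odds of $i$ against $j$ equal to $\sqrt R$ under $\alpha$ and $1/\sqrt R$ under $\beta$. The coupling for this new pair gives $(\sqrt R-1)/(\sqrt R+1)\le m_u$, which is (9). QED. □

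*Proof of Theorem 1.* (bound) Take $\alpha=P(\cdot|x,S=1)$ and $\beta=P(\cdot|x)$. Their ratio is proportional to the selection probability, so Lemma 5 applies and gives (a). Apply (9) to $y$ and every other value of $Y$, in both orders, and sum. The odds of $y$ under the two distributions then differ by a factor of at most $B_Y$, which is (1).

(sharpness) Take the population $I_{-h}$ and a selection probability proportional to $\exp(2\sum_uh_u\sigma_u)$. This model respects $(\Gamma,\Lambda)$, and its selected distribution is $I_h$. The two probabilities of $\sigma_u=1$ differ by exactly $m_u$, so no coupling improves on (a).

Multiplying the population by $e^{\eta\sigma_Y}$ preserves all strengths. The odds of $\sigma_Y=1$ become $e^{2\eta}\sqrt{B_Y}$ in the sample and $e^{2\eta}/\sqrt{B_Y}$ in the population. Choosing $\eta$ to match $q$ gives the lower endpoint for $y=1$ and the upper endpoint for $y=-1$. QED. □

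**Remark.** Interval (1) is optimal given $q$ and the strengths. Knowledge of the whole selected distribution may narrow it. A set of outcomes is handled by merging its members into one variable and multiplying the strengths of the resulting parallel edges.

We now relate the strength graph to the causal diagram. A *family* is a node together with its parents.

**Theorem 2.** *Let $V=An(Y\cup X\cup S)\setminus(X\cup S)$, with latent variables shown as nodes. Let $H$ join $S$ to its parents in $V$, and join $u,v\in V$ when both belong to the family of a node in $V\cup X$.*

*(a) Every positive model compatible with $G_s$ respects finite strengths that equal 1 off the edges of $H$.*

*(b) If the strengths exceed 1 exactly on the edges of $H$, then $B_Y=1$ if and only if $X$ d-separates $Y$ from $S$.*

*(c) Suppose that, for each node of $V$, its parents in $V$ are pairwise adjacent in $G_s$. Then, for any strengths on $H$, the extremal models of Theorem 1 can be chosen compatible with $G_s$.*

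*Proof.* (a) $P(\cdot|x)$ is proportional to the product of the mechanisms of $V\cup X$. The conditional odds ratios of two variables that share no factor equal 1. Selection depends only on the parents of $S$.

(b) If no path of $H$ joins $Y$ to $S$, then flipping all spins in the component of $Y$ shows that $m_Y=0$. If there is such a path, Fact 3 bounds $m_Y$ from below by its value for that path alone, which is positive.

The graph $H$ is the moral graph of the ancestral set with $X$ deleted, except possibly for edges between parents of $S$. Those edges do not affect whether $Y$ is connected to $S$. Separation in this moral graph is equivalent to d-separation (Lauritzen et al. 1990).

(c) The extremal population is a product of positive factors on the nodes of $V$ and the edges among them. Assign each factor to a node of $V\cup X$ whose family contains its variables.

Process $V$ in reverse topological order. At each node, normalize its factor to obtain a mechanism. Multiply the normalizer into the factor of its last parent in $V$, whose family contains all its other parents in $V$. If there is no such parent, the normalizer is a constant.

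Finally, scale the factors assigned to nodes of $X$ into $(0,1)$, and use them as the probabilities of the values in $x$. The extremal selection probability already depends only on parents of $S$. QED. □

**Remark.** The bound is valid for every diagram. When the condition in (c) fails, the diagram implies independencies that the strengths do not record, and these may give a smaller bound.

For $C\subseteq V\setminus\{Y\}$, let $B(C)$ be the bias factor of $Y$ after $C$ is deleted from $H$.

**Theorem 3** (external data)**.** *Suppose that a model respects $(\Gamma,\Lambda)$.*

*(a) Interval (1) holds for $P(y|x)$ with $B=B(C)$ and*

$$q=\sum_cP(y|x,c,S=1)P(c|x).$$

*Both endpoints are attained, and $B(C)$ is nonincreasing in $C$.*

*(b) If $C$ satisfies the backdoor criterion for $(X,Y)$, then $P(y|do(x))$ lies in interval (1) with $B=B(C)$ and*

$$q=\sum_cP(y|x,c,S=1)P(c).$$

*Proof.* Conditioning on $C=c$ preserves the remaining strengths, so (1) holds in each stratum. Its lower endpoint is convex in $q$ and its upper endpoint is concave. Jensen's inequality therefore gives (1) for any weighted average over strata. Use the weights $P(c|x)$ for (a). For (b), use $P(c)$ and the backdoor formula (Pearl 2000).

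Monotonicity follows from Fact 3. For sharpness, take an extremal model on $V\setminus C$, and let $C$ be independent of it and irrelevant to selection. QED. □

When $B(C)=1$, part (a) is the adjustment formula in Theorem 2 of BTP.

The remaining results concern arbitrary distributions. Write $\chi_{uv}$ for the mean of $\sigma_u\sigma_v$ under $I_0$. The first result is the quantitative form of the theorem that the pairwise Markov property implies the global one (Pearl and Paz 1987).

**Theorem 4.** *Among all positive distributions with conditional odds ratios bounded by $\Gamma$, the largest marginal odds ratio of two variables $u,v$ is*

$$\left(\frac{1+\chi_{uv}}{1-\chi_{uv}}\right)^2.$$

*The same holds conditionally on a set of other variables, with $\chi$ computed after deleting that set.*

*Proof.* Apply (9) to the distributions of the other variables given two values of $v$. The hypotheses hold with $\Lambda_w=\Gamma_{wv}$. Then $m_u$ is the mean of $\sigma_u$ under $I_0(\cdot|\sigma_v=1)$, which is $\chi_{uv}$. The distribution $I_0$ attains the bound. Conditioning preserves the remaining strengths. QED. □

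**Theorem 5.** *Let $\mu$ be positive with conditional odds ratios bounded by $\Gamma$. Suppose that changing coordinate $u$ changes $F$ by at most $k_u$ and $F'$ by at most $k'_u$. Then*

$$|\mathrm{Cov}_\mu(F,F')|\le\frac14\sum_{u,v}k_uk'_v\chi_{uv}.\tag{10}$$

*With $\Sigma=\sum_{u,v}k_uk_v\chi_{uv}$, we have for all $t,r>0$*

$$E_\mu e^{t(F-E_\mu F)}\le e^{t^2\Sigma/8},\qquad\mu(F-E_\mu F\ge r)\le e^{-2r^2/\Sigma}.\tag{11}$$

*For every $\Gamma,k,k'$, the constants in (10) and in the first inequality of (11) are optimal.*

*Proof.* Apply Lemma 5 to $\alpha\propto\mu e^{tF'}$ and $\beta=\mu$, with $h=tk'/4$. The coupling gives

$$|E_\alpha F-E_\mu F|\le\sum_uk_u\,m_u(tk'/4).\tag{12}$$

Dividing by $t$ and letting $t\downarrow0$ proves (10).

Applied to $\mu=I_h$, inequality (10) gives $\partial m_u/\partial h_v\le\chi_{uv}$. Hence $m_u(h)\le\sum_v\chi_{uv}h_v$. Taking $F'=F$ in (12) now bounds the derivative of $\log E_\mu e^{t(F-E_\mu F)}$ by $t\Sigma/4$. Integration and Markov's inequality give (11).

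For $\mu=I_0$, $F=\frac12\sum k_u\sigma_u$ and $F'=\frac12\sum k'_u\sigma_u$, inequality (10) is an equality and $\mathrm{Var}\,F=\Sigma/4$. This proves optimality. QED. □

For independent variables, (11) is McDiarmid's (1989) inequality. The estimates of Föllmer (1982) and Külske (2003) for dependent variables assume Dobrushin's condition. Theorem 5 needs no smallness assumption.

**Corollary 1.** *Fix a countable, locally finite graph with edge strengths $\Gamma$. Every positive finite-state Markov specification with conditional odds ratios bounded by $\Gamma$ has a unique Gibbs measure if and only if the zero-field Ising model with $J=\frac14\log\Gamma$ does.*

*Proof.* (only if) The Ising specification belongs to the class.

(if) Apply Lemma 5 to two boundary conditions on a finite region $W$, with $h_u=\sum_{v\notin W}J_{uv}$. The two laws of a fixed finite set of variables differ in total variation by at most the sum of its $m_u$. These are the Ising magnetizations under plus boundary conditions. Under Ising uniqueness, they tend to zero as $W$ exhausts the graph. QED. □

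For example, the critical point of the triangular lattice is $e^{4J}=3$ (Houtappel 1950). Odds ratios bounded by any $\Gamma<3$ therefore force uniqueness on that lattice, even with three-variable interactions, and no $\Gamma>3$ does. Dobrushin's criterion gives only $\Gamma<1.96$.

## Section 3 (algorithm)

The procedure below converts a diagram and its strengths into an interval. As in BTP, $M$ is measured in the selected sample and $T$ in the population. We assume that $X\cup\{Y\}\subseteq M$, and that $X\subseteq T$ if external data are used.

**Procedure Bias-Bound**$(G_s,X,Y,M,T,\Gamma,\Lambda)$

1. Form $V$ and $H$ as in Theorem 2. Let $\gamma_e$ be the strength of edge $e$.
2. Set $C=(M\cap T\cap V)\setminus\{Y\}$. Compute $q$ as in Theorem 3(a), and delete $C$ from $H$.
3. For $A\subseteq V\setminus C$, let $W(A)=\prod_e\gamma_e^{-1/2}$, where the product is over edges with exactly one endpoint in $A$. Compute

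$$B=\left(\frac{\sum_{A\not\ni Y}W(A)}{\sum_{A\ni Y}W(A)}\right)^2.$$

4. Return interval (1).

Step 3 is Definition 2, with $A$ the set of negative spins. Variable elimination evaluates it in time exponential only in the treewidth, whatever the cardinalities of the original variables. By Theorem 3, the set chosen in step 2 minimizes $B$ among the available subsets of $V$.

As an illustration, let $X\to Y$ and $L_1\to L_2$, where both $L_1$ and $L_2$ are latent parents of $Y$ and of $S$. Theorem 1 of BTP says that $P(y|x)$ is not recoverable. If all five edges of $H$ have strength 4, the sums in step 3 are $21/16$ and $12/16$, so $B=49/16$. An observed value $q=1/2$ then gives

$$16/65\le P(y|x)\le49/65.$$

By Theorem 2(c), both endpoints occur in models compatible with this diagram.

## References

Abdelghani, O.; Bauerschmidt, R.; Bodineau, T.; and Dagallier, B. 2026. The Ding–Song–Sun inequality for a class of even ferromagnets. arXiv:2609.08980.

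Bareinboim, E.; Tian, J.; and Pearl, J. 2014. Recovering from selection bias in causal and statistical inference. In *Proceedings of AAAI*, with supplemental material.

Birkhoff, G. 1957. Extensions of Jentzsch's theorem. *Transactions of the AMS* 85:219–227.

Correa, J.; Tian, J.; and Bareinboim, E. 2019. Identification of causal effects in the presence of selection bias. In *Proceedings of AAAI*.

Ding, J.; Song, J.; and Sun, R. 2023. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields* 186:477–492.

Ding, P., and Miratrix, L. 2015. To adjust or not to adjust? Sensitivity analysis of M-bias and butterfly-bias. *Journal of Causal Inference* 3:41–57.

Dobrushin, R. 1970. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications* 15:458–486.

Föllmer, H. 1982. A covariance estimate for Gibbs measures. *Journal of Functional Analysis* 46:387–395.

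Greenland, S. 2003. Quantifying biases in causal models: classical confounding vs collider-stratification bias. *Epidemiology* 14:300–306.

Halmos, P., and Vaughan, H. 1950. The marriage problem. *American Journal of Mathematics* 72:214–215.

Ho, F.-H. 2026. The Ding–Song–Sun inequality via a maximum principle. arXiv:2609.10528.

Houtappel, R. 1950. Order-disorder in hexagonal lattices. *Physica* 16:425–455.

Kelly, D., and Sherman, S. 1968. General Griffiths' inequalities on correlations in Ising ferromagnets. *Journal of Mathematical Physics* 9:466–484.

Klartag, B. 2017. Needle decompositions in Riemannian geometry. *Memoirs of the AMS* 249(1180).

Külske, C. 2003. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Communications in Mathematical Physics* 239:29–51.

Lauritzen, S.; Dawid, A.; Larsen, B.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks* 20:491–505.

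Lovász, L., and Simonovits, M. 1993. Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms* 4:359–412.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188.

Nguyen, T.; Dafoe, A.; and Ogburn, E. 2019. The magnitude and direction of collider bias for binary variables. *Epidemiologic Methods* 8.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Pearl, J., and Paz, A. 1987. Graphoids: a graph-based logic for reasoning about relevance relations. In *Advances in Artificial Intelligence II*, 357–363.

Smith, L., and VanderWeele, T. 2019. Bounding bias due to selection. *Epidemiology* 30:509–516.

Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36:423–439.

van den Berg, J., and Maes, C. 1994. Disagreement percolation in the study of Markov fields. *Annals of Probability* 22:749–763.

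Villani, C. 2009. *Optimal Transport: Old and New*. Springer.

Yanagawa, T. 1984. Case-control studies: assessing the effect of a confounding factor. *Biometrika* 71:191–194.
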